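# THE PROJECTED SUBGRADIENT ALGORITHM FOR NONCONVEX EQUILIBRIUM PROBLEMS: DISCONTINUOUS BIFUNCTIONS AND A SHARP CURVATURE CONDITION

Claude

*Autonomous unpublished manuscript*

**RESUMO**

Estudamos o método do subgradiente projetado em variedades de Hadamard de dimensão finita, para bifunções contínuas na segunda variável que admitem subgradientes normais. Supomos quase-monotonicidade, existência de solução dual e uma forma fraca de paramonotonicidade, sem continuidade na primeira variável. Com passos não somáveis e de quadrado somável, as iteradas convergem se a curvatura à distância $r$ de um ponto fixado é pelo menos $-K(r)^2$, com $K\ge1$ não decrescente e $\int^\infty dr/K(r)=\infty$. Essa condição sobre $K$ é ótima. Damos condições adicionais para que o limite seja solução e tratamos problemas euclidianos sem solução.

**PALAVRAS CHAVE.** Problema de Equilíbrio, Subgradiente Normal, Quase-monotonicidade, Variedade de Hadamard.

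**ABSTRACT**

We study the projected subgradient method, with nonsummable and square summable steps, on finite-dimensional Hadamard manifolds, including $\mathbb R^n$. The bifunction is continuous in its second variable and has normal subgradients. We assume quasimonotonicity, a dual solution and a weak form of paramonotonicity, but no continuity in the first variable. The iterates then converge or tend to infinity. They converge if the curvature at distance $r$ from a base point is at least $-K(r)^2$, where $K\ge1$ is nondecreasing and $\int^\infty dr/K(r)=\infty$. Whenever this integral is finite, convergence can fail, even for convex Lipschitz minimization. With normalized subgradients and a feasible set with interior points, upper sign continuity suffices for the limit to be a solution. For Euclidean problems that satisfy the usual hypotheses but have no solution, the iterates tend to infinity.

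**KEYWORDS.** Equilibrium Problem, Normal Subgradient, Quasimonotonicity, Hadamard Manifold.

## 1. Introduction

Let $M$ be an $n$-dimensional Hadamard manifold, that is, a complete, simply connected Riemannian manifold of nonpositive sectional curvature. The basic example is $M=\mathbb R^n$. Given a nonempty closed convex set $C\subset M$ and $f:C\times M\to\mathbb R$ with $f(x,x)=0$ on $C$, the *equilibrium problem* is

$$(EP)\qquad \text{find } x^*\in C \text{ with } f(x^*,y)\ge0\quad\forall y\in C. \tag{1}$$

Throughout, for each $x\in C$, the function $f(x,\cdot)$ is continuous and has a normal subgradient at $x$ (Definition 2). In $\mathbb R^n$ this covers all continuous essentially quasiconvex functions.

Cruz Neto, Santos, Scheimberg and Souza proved, in their Theorem 4, that a projected subgradient method converges to a solution of (EP) in $\mathbb R^n$. They take $f(x,\cdot)$ Lipschitz and essentially quasiconvex, and they assume solvability, pseudomonotonicity, paramonotonicity and upper semicontinuity of $f(\cdot,y)$. The convex case is in Santos and Scheimberg (2011). Yen and Muu (2020) allow any quasiconvex $f(x,\cdot)$, but keep the first three assumptions and require joint upper semicontinuity. See also Ansari et al (2025), and Després and Pischke (2026) for proximal methods for strongly quasiconvex problems in Hadamard spaces.

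On manifolds, subgradient methods for convex minimization have been analysed under nonnegative curvature by Ferreira and Oliveira (1998), and under a constant lower curvature bound by Zhang and Sra (2016) and Wang (2018). Lewis et al (2024) avoid a lower bound by requiring horospherically convex level sets.

We improve the theorem of Cruz Neto et al in three ways, keeping its iteration.

- **Continuity.** Convergence of the whole sequence requires neither continuity in the first variable nor a Lipschitz condition, and the other three assumptions can be weakened (Theorem 1). Some regularity is needed for the limit to be a solution (Example 1). Upper sign continuity is enough if the subgradients are normalized and $C$ has interior points.
- **Curvature.** These conclusions hold on Hadamard manifolds whose curvature may tend to $-\infty$. We determine exactly which nondecreasing growth bounds guarantee convergence for all admissible steps (Corollary 2).
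- **Solvability.** In $\mathbb R^n$, under the other original hypotheses, the iterates tend to infinity if there is no solution (Theorem 2).

Section 2 collects definitions and auxiliary facts. Section 3 presents the algorithm, the convergence results and their sharpness.

## 2. Preliminaries

We write $d$ for the distance, $]x,y[$ for the open geodesic segment, and $\Pi_D$ for the projection onto a nonempty closed convex set $D$. In $\mathbb R^n$ one has $\exp_xv=x+v$ and $\exp_x^{-1}y=y-x$.

**Definition 1** *Fix $o\in M$. A curvature bound for $M$ is a nondecreasing function $K:[0,\infty)\to[1,\infty)$ such that the sectional curvatures at each $x\in M$ are at least $-K(d(o,x))^2$.*

Closed balls are compact, so every $M$ has a curvature bound. For $\mathbb R^n$ we take $K\equiv1$.

**Proposition 1** *Let $D\subset M$ be nonempty, closed and convex, and let $x,z\in M$.*

*i) The function $d(\cdot,D)$ is convex, and the maps $\Pi_D$ and $\exp_x^{-1}$ are nonexpansive.*

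*ii) The function $\frac12d(\cdot,z)^2$ is smooth, with gradient $-\exp_x^{-1}z$ at $x$. If the sectional curvatures along the segment from $z$ to $x$ are at least $-\kappa^2$, with $\kappa\ge0$, then its Hessian at $x$ is at most $1+\kappa\,d(x,z)$ times the metric.*

**Proof:** See Bridson and Haefliger (1999) and the Rauch and Hessian comparison theorems in Petersen (2016). In ii) we have used $t\coth t\le1+t$. ■

**Definition 2** *A vector $\eta\in T_xM$ is a normal subgradient at $x\in C$, written $\eta\in N_f(x)$, if for all $y\in M$*

$$f(x,y)\le0\implies\langle\eta,\exp_x^{-1}y\rangle\le0,\qquad f(x,y)<0\implies\langle\eta,\exp_x^{-1}y\rangle<0. \tag{2}$$

*It is a Gutiérrez subgradient if $\langle\eta,\exp_x^{-1}y\rangle\le f(x,y)$ whenever $f(x,y)\le0$.*

Gutiérrez subgradients are normal subgradients. The set $N_f(x)$ is invariant under positive scaling, so its nonzero elements can be normalized.

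**Definition 3** *A function on $\mathbb R^n$ is essentially quasiconvex if its sublevel sets are convex and its local minimizers are global.*

The next fact is standard; see Plastria (1985) and Xu et al (1999).

**Proposition 2** *Let $M=\mathbb R^n$, let $f(x,\cdot)$ be continuous and essentially quasiconvex, and put $U=\{y:f(x,y)<0\}$. If $U\ne\emptyset$, then $\overline U=\{y:f(x,y)\le0\}$. In every case $N_f(x)\neq\emptyset$. If $f(x,\cdot)$ is $L$-Lipschitz, there is a Gutiérrez subgradient of norm at most $L$.*

**Proof:** If $U=\emptyset$, take $\eta=0$. Otherwise no zero of $f(x,\cdot)$ is a local minimizer, which gives the formula for $\overline U$. A unit vector $\eta$ separating $x$ from the open convex set $U$ then satisfies (2). On the hyperplane $\langle\eta,\cdot-x\rangle=0$ we have $f(x,\cdot)\ge0$. In the Lipschitz case this yields $f(x,y)\ge L\langle\eta,y-x\rangle$ on $\overline U$, so $L\eta$ is a Gutiérrez subgradient. ■

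**Lemma 1** *Let $u,p\in C$ be distinct and $z\in\,]u,p[$. If $f(z,u)<0$, then $f(z,p)>0$.*

**Proof:** For $\eta\in N_f(z)$ we have $\langle\eta,\exp_z^{-1}u\rangle<0$. The vector $\exp_z^{-1}p$ is a negative multiple of $\exp_z^{-1}u$, so $\langle\eta,\exp_z^{-1}p\rangle>0$. By (2), this excludes $f(z,p)\le0$. ■

We also need the elementary fact behind quasi-Fejér convergence, see Iusem et al (1994).

**Proposition 3** *Let $a_k,b_k,\epsilon_k\ge0$ satisfy $a_{k+1}\le a_k-b_k+\epsilon_k$ and $\sum\epsilon_k<\infty$. Then $\{a_k\}$ converges and $\sum b_k<\infty$.*

**Proof:** The nonnegative sequence $a_k+\sum_{i\ge k}\epsilon_i$ decreases by at least $b_k$ at step $k$. ■

**Proposition 4** *Let $D\subset\mathbb R^n$ be nonempty, compact and convex. Suppose $f:D\times D\to\mathbb R$ vanishes on the diagonal, is upper semicontinuous in the first variable and is quasiconvex in the second. Then some $z\in D$ satisfies $f(z,\cdot)\ge0$ on $D$.*

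**Proof:** See Fan (1972). ■

## 3. The Algorithm and Its Convergence Analysis

### 3.1. The Projected Subgradient Method (PSM)

Fix $\gamma>0$ and positive numbers $\beta_k$ with

$$\sum\beta_k=+\infty,\qquad\sum\beta_k^2<+\infty. \tag{3}$$

**Step 0:** Take $x^0\in C$ and $k=0$.

**Step 1:** Select $\eta^k\in N_f(x^k)$. Terminate if $\eta^k=0$.

**Step 2:** Put

$$\alpha_k=\frac{\beta_k}{\max\{\gamma,\|\eta^k\|\}},\qquad x^{k+1}=\Pi_C\big[\exp_{x^k}(-\alpha_k\eta^k)\big], \tag{4}$$

increase $k$ by one and return to Step 1.

In $\mathbb R^n$, with Gutiérrez subgradients of norm at most $L$, this is the method of Cruz Neto et al. If $\eta^k=0$, then (2) shows that $x^k$ solves (EP). We therefore consider only infinite sequences $\{x^k\}$.

Let $B$ be an upper bound for $\{\beta_k\}$, and write

$$t_k=\sum_{i<k}\beta_i,\qquad s_k=\sum_{i\ge k}\beta_i^2.$$

Note that $d(x^{k+1},x^k)\le\alpha_k\|\eta^k\|\le\beta_k$.

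### 3.2. Convergence Analysis

Let $S^*$ be the solution set of (EP). The assumptions of Cruz Neto et al are the following, with all points taken in $C$.

**A1.** $S^*\ne\emptyset$.

**A2.** $f(x,y)\ge0$ implies $f(y,x)\le0$.

**A3.** If $x^*\in S^*$ and $f(x,x^*)=f(x^*,x)=0$, then $x\in S^*$.

**A4.** Each function $f(\cdot,y)$ is upper semicontinuous.

We work with the closed set of *dual solutions*, $S_d=\{z\in C: f(x,z)\le0\ \ \forall x\in C\}$, and with weaker assumptions.

**H1.** $S_d\ne\emptyset$.

**H2.** $f(x,y)>0$ implies $f(y,x)\le0$.

**H3.** For each $p\in C\setminus S_d$ there are $x^*\in S_d$ and $z\in\,]x^*,p[$ with $f(z,x^*)<0$.

**H4.** If $x\ne y$ and $f(z,y)\ge0$ for all $z\in\,]x,y[$, then $f(x,y)\ge0$.

**Remark 1** H2 is quasimonotonicity. H3 resembles the semistrict quasimonotonicity of Hadjisavvas and Schaible (1993). H4 is upper sign continuity, see Bianchi and Pini (2005). It follows from A4 and will serve only to identify the limit. Unlike A4, conditions H1–H4 are preserved when $f$ is multiplied by an arbitrary positive function of $x$. The bifunction $x^2(y-x)$ on $C=[-1,1]$ satisfies H1–H4 but not A2.

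**Lemma 2** *A1–A3 imply H1–H3.*

**Proof:** A2 gives H2 and $S^*\subset S_d$, so H1 holds. Let $p\in C\setminus S_d$ and $x^*\in S^*$. Since $S_d$ is closed, some $z\in\,]x^*,p[$ lies outside $S_d$. We know that $f(z,x^*)\le0$. If equality held, A2 and $x^*\in S^*$ would give $f(x^*,z)=0$, and A3 would give $z\in S^*\subset S_d$. Hence $f(z,x^*)<0$. ■

The following estimate is a local version of the inequality used by Zhang and Sra (2016).

**Proposition 5** *For $z\in C$, let $\kappa_k=K(\max\{d(o,z),\,d(o,x^k)+B\})$ and $\Lambda_k=1+\kappa_k(d(x^k,z)+B)$. Then*

$$d(x^{k+1},z)^2\le d(x^k,z)^2+2\alpha_k\langle\eta^k,\exp_{x^k}^{-1}z\rangle+\Lambda_k\beta_k^2. \tag{5}$$

*In $\mathbb R^n$ the same holds with $\Lambda_k=1$.*

**Proof:** Let $\sigma(t)=\exp_{x^k}(-t\alpha_k\eta^k)$ and $h(t)=d(\sigma(t),z)^2$ for $t\in[0,1]$. Balls are convex, so the curvatures along the segment from $z$ to $\sigma(t)$ are at least $-\kappa_k^2$. By Proposition 1,

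$$h'(0)=2\alpha_k\langle\eta^k,\exp_{x^k}^{-1}z\rangle,\qquad h''\le2\Lambda_k\beta_k^2,\qquad d(x^{k+1},z)^2\le h(1).$$

Taylor's formula gives (5). In $\mathbb R^n$, use Proposition 1 with $\kappa=0$. ■

The inner product in (5) is nonpositive whenever $f(x^k,z)\le0$. Moreover, for fixed $z$, the sequence $\{\Lambda_k\}$ is bounded if $\{x^k\}$ is. We obtain boundedness of $\{x^k\}$ by an integral comparison in the style of Bihari (1956), using the condition

$$\text{for every } R>0 \text{ there is } k \text{ with }\quad s_k<\int_{R+t_k}^\infty\frac{dr}{K(r)}. \tag{G}$$

If $\int_0^\infty dr/K(r)=\infty$, then (G) holds for all steps satisfying (3). This includes $\mathbb R^n$ and all Hadamard manifolds whose curvature is at least $-\mathrm{const}\cdot(1+d(o,x))^2$.

**Corollary 1** *Assume H1. If (G) holds, or if $\{x^k\}$ has a bounded subsequence, then $\{x^k\}$ is bounded.*

**Proof:** Fix $x^*\in S_d$ and put

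$$a=d(o,x^*),\qquad u_k=\max\{d(x^k,x^*),1+B\},\qquad v_k=u_k+a+B.$$

For $z=x^*$ we have $\Lambda_k\le2\kappa_ku_k$ and $\kappa_k\le K(v_k)$. Thus (5) gives $d(x^{k+1},x^*)^2\le u_k^2+2u_k\kappa_k\beta_k^2$, and so

$$v_{k+1}\le v_k+\kappa_k\beta_k^2\le v_k+K(v_k)\beta_k^2. \tag{6}$$

Let $\Phi(v)=\int_0^vdr/K(r)$. Since $K$ is nondecreasing, (6) implies $\Phi(v_{k+1})\le\Phi(v_k)+\beta_k^2$. Therefore $\Phi(v_j)\le\Phi(v_k)+s_k$ for all $j\ge k$. It follows that $\{v_j\}$ is bounded as soon as one index $k$ satisfies

$$s_k<\int_{v_k}^\infty\frac{dr}{K(r)}.$$

Under (G) such an index exists because $v_k\le v_0+t_k$. If there is a bounded subsequence, it exists because $s_k\to0$. ■

The next result is the one that makes A4 unnecessary. As in the theory of contraction semigroups, see Dafermos and Slemrod (1973), the cluster points lie on a sphere. We trap the iterates by means of a smaller ball that touches this sphere at a single point.

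**Proposition 6** *Assume H1–H3. If $\{x^k\}$ is bounded, then it converges.*

**Proof:** By (5) and Proposition 3, $\{d(x^k,x^*)\}$ converges for every $x^*\in S_d$. Let $x^{k_j}\to p$. If $p\in S_d$, it follows that $x^k\to p$.

Suppose that $p\notin S_d$, and take $x^*$ and $z$ from H3. By Lemma 1, $f(z,p)>0$. Hence $f(z,\cdot)>0$ on a closed ball with center $p$ and radius $\delta>0$. By H2 and (5), there is a constant $\Lambda$ such that

$$d(x^k,p)\le\delta\implies d(x^{k+1},z)^2\le d(x^k,z)^2+\Lambda\beta_k^2. \tag{7}$$

Assume that $\{x^k\}$ does not converge to $p$. After decreasing $\delta$, infinitely many iterates lie outside the ball. For large $j$, the point $x^{k_j}$ lies inside it. Let $l_j$ be the first index after $k_j$ with $d(x^{l_j},p)>\delta$. Passing to a subsequence, $x^{l_j}\to q\ne p$.

Summing (7) gives $d(x^{l_j},z)^2\le d(x^{k_j},z)^2+\Lambda s_{k_j}$, so $d(q,z)\le d(p,z)$. Also $d(x^*,q)=d(x^*,p)$, since both $p$ and $q$ are cluster points. Consequently,

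$$d(x^*,q)\le d(x^*,z)+d(z,q)\le d(x^*,z)+d(z,p)=d(x^*,p)=d(x^*,q).$$

Equality holds throughout. The path from $x^*$ through $z$ to $q$ is therefore minimizing, hence a geodesic. It has the same initial segment and the same length as the geodesic from $x^*$ to $p$. Thus $q=p$, a contradiction. ■

We now identify the limit. Part i) below adapts the argument of Cruz Neto et al.

**Proposition 7** *Suppose that $x^k\to\bar x$.*

*i) If A4 holds and $\{\eta^k\}$ is a bounded sequence of Gutiérrez subgradients, then $\bar x\in S^*$.*

*ii) If H2 holds and $\inf_k\|\eta^k\|>0$, there is a linear hyperplane $E\subset T_{\bar x}M$ such that*

$$f(y,\bar x)\le0\qquad\forall y\in C\setminus\exp_{\bar x}(E). \tag{8}$$

*If, in addition, H4 holds and $\operatorname{int}C\ne\emptyset$, then $\bar x\in S^*$.*

**Proof:** i) Suppose that $f(\bar x,y)<0$ for some $y\in C$. By A4, there is $\epsilon>0$ such that $\langle\eta^k,\exp_{x^k}^{-1}y\rangle\le f(x^k,y)\le-\epsilon$ for large $k$. Then (5) and Proposition 3 give $\sum\alpha_k<\infty$. Since $\{\eta^k\}$ is bounded, this contradicts (3).

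ii) If no such $E$ exists, there are $y_1,\dots,y_n\in C$ with $f(y_i,\bar x)>0$ such that the vectors $\exp_{\bar x}^{-1}y_i$ form a basis. For large $k$ we have $f(y_i,x^k)>0$, so $f(x^k,y_i)\le0$ by H2. By (5) and Proposition 3,

$$\sum_k\alpha_k\sum_{i=1}^n\big|\langle\eta^k,\exp_{x^k}^{-1}y_i\rangle\big|<\infty.$$

The continuous vector fields $x\mapsto\exp_x^{-1}y_i$ form a frame near $\bar x$. Hence, for large $k$, the inner sum is at least a fixed positive multiple of $\|\eta^k\|$. So $\sum\alpha_k\|\eta^k\|<\infty$. This contradicts (3), because $\alpha_k\|\eta^k\|=\beta_k\min\{1,\|\eta^k\|/\gamma\}$. Thus (8) holds.

Now let $y\in C\setminus\exp_{\bar x}(E)$. Every $z\in\,]\bar x,y[$ also lies in this set, so $f(z,\bar x)\le0$. Lemma 1 forces $f(z,y)\ge0$, and H4 gives $f(\bar x,y)\ge0$. A closed convex set with interior points is the closure of its interior, and $\exp_{\bar x}(E)$ is nowhere dense. Such points $y$ are therefore dense in $C$, and continuity of $f(\bar x,\cdot)$ gives $\bar x\in S^*$. ■

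We can now state the main result. By Lemma 2, it applies in particular under A1–A3.

**Theorem 1** *Assume H1–H3. Then either $\{x^k\}$ converges or $d(o,x^k)\to\infty$. If (G) holds, in particular if $M=\mathbb R^n$ or $\int_0^\infty dr/K(r)=\infty$, the whole sequence converges. When the limit exists, it solves (EP) in each of the following cases:*

*a) A4 holds and $\{\eta^k\}$ is a bounded sequence of Gutiérrez subgradients;*

*b) H4 holds, $\operatorname{int}C\neq\emptyset$ and $\inf_k\|\eta^k\|>0$.*

**Proof:** If (G) holds, or if $d(o,x^k)$ does not tend to infinity, then $\{x^k\}$ is bounded by Corollary 1. It converges by Proposition 6. Cases a) and b) follow from Proposition 7. ■

Theorem 4 of Cruz Neto et al is contained in case a) with $M=\mathbb R^n$. The following example shows that H4 cannot be deleted from case b), nor the hyperplane from (8).

**Example 1** Let $C=\{x\in\mathbb R^2:x_1\ge0\}$ and $f(x,y)=\langle F(x),y-x\rangle$, where $F(x)=(0,\operatorname{sign}x_2)$ if $x_2\ne0$, and $F(x)=(1,0)$ if $x_2=0$.

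If $f(x,y)\ge0$, then either $F(y)=F(x)$, or $x_2=0\ne y_2$ and $f(y,x)=-|y_2|$. So A2 holds. Since $f(0,\cdot)\ge0$ on $C$ and $f(x,0)<0$ for $x\in C\setminus\{0\}$, we have $S^*=\{0\}$, and A1 and A3 hold.

Take $\gamma=1$, $\eta^k=F(x^k)$ and $x^0=(1,\xi)$, where $\xi\neq0$ is not a finite signed sum of the $\beta_k$. Then $x_1^k=1$, $x_2^k\ne0$ and $|x_2^{k+1}|=\big||x_2^k|-\beta_k\big|$ for all $k$. By (3), $x^k\to\bar x=(1,0)$, which is not a solution, and $f(0,\bar x)=1>0$.

### 3.3. Problems Without Solutions

In this subsection $M=\mathbb R^n$, and we drop A1 and H1. Since there may be no solution with which to compare the iterates, we compare them with one another. The covering step in the next proof follows an idea of Całka (1984) for nonexpansive maps.

**Lemma 3** *Assume H2. Then either $\{x^k\}$ is bounded or $\|x^k\|\to\infty$.*

**Proof:** Put $W(i,j)=\|x^i-x^j\|^2+s_i+s_j$. By H2, at least one of $f(x^i,x^j)$ and $f(x^j,x^i)$ is nonpositive. Hence (5) gives

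$$\min\{W(i+1,j),\,W(i,j+1)\}\le W(i,j). \tag{9}$$

Suppose that $\{x^k\}$ is unbounded and has a cluster point $p$. Let

$$V=\{k:\ s_k\le1,\ \|x^k-p\|\le3\},$$

which is nonempty. Choose a finite set $I\subset V$ such that every $x^j$ with $j\in V$ is within distance $1$ of some $x^i$ with $i\in I$. Next choose indices $l'>l>\max I$ with $\|x^l-p\|>6$ and $\|x^{l'}-p\|\le1$. Let $R=\max_{k\le l'}\|x^k-p\|$.

Given $j\in V$, take $i\in I$ with $W(i,j)\le3$. By (9), we can repeatedly raise one of the two indices by one without increasing $W$. The two corresponding iterates always stay within distance $2$ of each other. Up to the moment when the first index reaches $l'$, the second iterate is thus within distance $R+2$ of $p$. That moment must come, since otherwise the second index would run to infinity and $\{x^k\}$ would be bounded.

Let $j'$ be the second index at that moment. Then $\|x^{j'}-p\|\le3$, so $j'\in V$. Also $j'>j$, because the second iterate was at distance greater than $4$ from $p$ when the first index was $l$.

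Thus every $j\in V$ is followed by some $j'>j$ in $V$ with $\|x^k-p\|\le R+2$ for $j\le k\le j'$. By induction $\{x^k\}$ is bounded, a contradiction. ■

**Theorem 2** *Let $M=\mathbb R^n$ and let each $f(x,\cdot)$ be essentially quasiconvex. Assume A2 and A4, and let $\{\eta^k\}$ be a bounded sequence of Gutiérrez subgradients. If $S^*=\emptyset$, then $\|x^k\|\to\infty$. If $S^*\ne\emptyset$ and A3 holds, then $\{x^k\}$ converges to a solution.*

**Proof:** The second claim is part of Theorem 1. For the first, suppose that $\|x^k\|$ does not tend to infinity. By Lemma 3 there is $R>\sup_k\|x^k\|$. Proposition 4 provides a point $z$ of $C_R=\{x\in C:\|x\|\le R\}$ with $f(z,\cdot)\ge0$ on $C_R$. We show that $z\in S^*$.

By A2, $f(x^k,z)\le0$, so (5) and Proposition 3 give $\sum\alpha_k|f(x^k,z)|<\infty$. Since $\sum\alpha_k=\infty$, some subsequence satisfies $f(x^{k_j},z)\to0$ and $x^{k_j}\to\bar x$, with $\|\bar x\|<R$. By A4, $f(\bar x,z)\ge0$. Then A2 and the choice of $z$ give $f(z,\bar x)=0$.

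Suppose that some $y\in C$ lies in the open convex set $U=\{f(z,\cdot)<0\}$. By Proposition 2, $\bar x\in\overline U$, so $]\bar x,y[\,\subset U$. This segment meets $C_R$, contrary to the choice of $z$. Hence $z\in S^*$. ■

### 3.4. Sharpness of the Curvature Condition

Escape to infinity does occur in Theorem 1, even when a convex Lipschitz function with a unique minimizer is being minimized.

**Theorem 3** *Let $K:[0,\infty)\to[1,\infty)$ be nondecreasing and let $\{\beta_k\}$ satisfy (3). Suppose that, for some $c\in(0,1)$ and all large $k$,*

$$\beta_kK(ct_k)\ge\frac{10}{1-c}. \tag{10}$$

*Then there are a Hadamard surface $M$ with curvature bound $K$ and a convex Lipschitz function $\varphi$ on $M$, with unique minimizer $o$, having the following property. For $C=M$ and $f(x,y)=\varphi(y)-\varphi(x)$, which satisfies A1–A4, some PSM sequence has $d(o,x^k)\to\infty$. Its vectors $\eta^k$ are ordinary subgradients of $\varphi$, with $\gamma\le\|\eta^k\|\le2\gamma$.*

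**Proof:** *The surface.* Let $\tilde K=1$ on $(-\infty,1)$ and $\tilde K=K$ on $[1,\infty)$. Let $\kappa$ be the convolution of $\tilde K$ with a smooth probability density supported in $[0,1]$. Then $\kappa$ is smooth and nondecreasing, equals $1$ near $0$, and satisfies $\tilde K(r-1)\le\kappa(r)\le K(r)$ for $r\ge0$.

Solve $g''=\kappa^2g$ with $g(0)=0$ and $g'(0)=1$. The plane with metric $dr^2+g(r)^2d\theta^2$ and pole $o$ is a Hadamard surface of curvature $-\kappa(r)^2$, and $g(r)\ge\sinh r$. The positive function $h=g'/g$ satisfies $h'=\kappa^2-h^2$. Comparison on $[r-1,r]$ gives

$$h(r)\ge K(r-2)\tanh K(r-2)\ge\tfrac12K(r-2)\qquad(r\ge3). \tag{11}$$

Along a unit speed geodesic we have $r''=h(r)(1-r'^2)$, and $g(r)^2\theta'$ is constant (Clairaut's relation). Let $e_r,e_\theta$ be the orthonormal polar frame.

*The sequence.* By (10), $K$ is unbounded. Also $\sum\beta_ke^{-ct_k}\le e^{cB}/c$. We can therefore choose $r_0\ge B+3$ so large that

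$$\beta_kK(r_0-B-2+ct_k)\ge\frac{10}{1-c}\quad\forall k\ge0,\qquad\sum_k\frac{\beta_k}{\sinh(r_0-B+ct_k)}<\pi. \tag{12}$$

Starting from the point $x^0$ with polar coordinates $(r_0,0)$, define

$$x^{k+1}=\exp_{x^k}(\beta_kw_k),\qquad w_k=-\tfrac{\sqrt3}2e_r+\tfrac12e_\theta,$$

and let $r_k=d(o,x^k)$. We prove by induction that $r_{k+1}\ge r_k+c\beta_k$.

Suppose that $r_k\ge r_0+ct_k$, and parametrize step $k$ by arc length $s\in[0,\beta_k]$. Along it $r\ge r_k-B\geq3$. By (11) and (12), $h(r)\ge\mu:=\frac12K(r_k-B-2)$ and $\mu\beta_k\ge5/(1-c)$. Clairaut's relation gives $\theta'>0$, so $|r'|<1$. Since $(\operatorname{artanh}r')'=h(r)$ and $\operatorname{artanh}(\sqrt3/2)<2$, we get $r'(s)\ge\tanh(\mu s-2)$. Hence

$$r_{k+1}-r_k\ge\frac{\log\cosh(\mu\beta_k-2)-\log\cosh2}{\mu}\ge\beta_k-\frac5\mu\ge c\beta_k.$$

This completes the induction and shows that $r_k\to\infty$.

Since $0<\theta'\le1/g(r)$, the total increase of $\theta$ is less than $\pi$, by (12). Each step ends with $r'>0$, because $\mu\beta_k>2$. For $k\ge1$, the velocity on arrival at $x^k$ is thus $\cos\psi_k\,e_r+\sin\psi_k\,e_\theta$ with $\psi_k\in(0,\pi/2)$. Clairaut's relation reads $g(r_k)\sin\psi_k=\frac12g(r_{k-1})$, so $\psi_k<\pi/6$. Put $\psi_0=0$.

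*The function.* Let $D_m$ be the union of the solid geodesic triangles with vertices $o,x^k,x^{k+1}$, for $k<m$. These triangles occupy consecutive angular sectors, so $D_m$ is a compact geodesic polygon. Its interior angle is less than $\pi$ at $o$, equals $\psi_k+\pi/6$ at $x^k$ for $k<m$, and equals $\psi_m$ at $x^m$. Thus $D_m$ is locally convex. A shortest path within $D_m$ between two of its points is then a geodesic of $M$, so $D_m$ is convex.

Let $D$ be the closure of $\bigcup_mD_m$, and define

$$\varphi(x)=\gamma\big(d(x,o)+d(x,D)\big).$$

This function is convex and $2\gamma$-Lipschitz, and $o$ is its only minimizer.

*The subgradients.* By convexity, $\exp_{x^k}^{-1}D$ lies in the convex cone generated by $w_k$ and $-(\cos\psi_k\,e_r+\sin\psi_k\,e_\theta)$. The unit vector

$$n_k=\sin\psi_k\,e_r-\cos\psi_k\,e_\theta$$

has nonpositive inner product with both generators. By Proposition 1, for every $y\in M$,

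$$\langle n_k,\exp_{x^k}^{-1}y\rangle\le\langle n_k,\exp_{x^k}^{-1}y-\exp_{x^k}^{-1}\Pi_D(y)\rangle\le d(y,D).$$

Since $x^k\in D$ and $e_r$ is the gradient of $d(\cdot,o)$, each vector $\gamma(e_r+\lambda n_k)$ with $\lambda\in[0,1]$ is a subgradient of $\varphi$ at $x^k$. Its norm lies in $[\gamma,2\gamma]$.

As $\lambda$ runs from $0$ to $1$, this vector turns from $e_r$ towards $-e_\theta$ through the angle $\frac12(\frac\pi2-\psi_k)\ge\frac\pi6$. For some $\lambda$ it is therefore a positive multiple of $-w_k$. Take that vector as $\eta^k$. Then $-\alpha_k\eta^k=\beta_kw_k$, so $\{x^k\}$ satisfies (4). ■

Call a pair $(K,\{\beta_k\})$ *safe* if every PSM sequence with these steps converges, for every problem satisfying H1–H3 on every Hadamard manifold with curvature bound $K$.

**Corollary 2** *Let $K:[0,\infty)\to[1,\infty)$ be nondecreasing, and let $b,\nu>0$ and $K_0\ge1$.*

*i) The pair $(K,\{\beta_k\})$ is safe for all steps satisfying (3) if and only if $\int_0^\infty dr/K(r)=\infty$.*

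*ii) Let $\beta_k=b(k+1)^{-\tau}$ with $\frac12<\tau<1$, and $K(r)=K_0(1+r)^\nu$. The pair is safe if $\nu<\tau/(1-\tau)$, and is not safe if $\nu>\tau/(1-\tau)$.*

*iii) Let $\beta_k=b/(k+1)$ and $K(r)=K_0e^{\nu r}$. The pair is safe if $\nu b<1$, and is not safe if $\nu b>1$.*

**Proof:** By Theorems 1 and 3, a pair is safe if (G) holds and is not safe if (10) holds.

i) A divergent integral gives (G). If the integral is finite, define recursively $\beta_k=20/K(t_k/2)$, so that (10) holds with $c=\frac12$. We have $t_k\to\infty$, since otherwise the $\beta_k$ would be both summable and bounded away from zero. The steps are nonincreasing, so

$$\beta_{k+1}^2\le\beta_k\beta_{k+1}\le\int_{t_k}^{t_{k+1}}\frac{20\,dt}{K(t/2)}.$$

Summing over $k$ shows that (3) holds.

ii) Here $t_k\asymp k^{1-\tau}$ and $s_k\asymp k^{1-2\tau}$. For fixed $R$, the integral in (G) is infinite if $\nu\le1$, and is of order $k^{-(1-\tau)(\nu-1)}$ otherwise. So (G) holds when $\nu(1-\tau)<\tau$. When $\nu(1-\tau)>\tau$, we have $\beta_kK(t_k/2)\to\infty$, which gives (10).

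iii) Here $t_k=b\log k+O(1)$ and $s_k\asymp1/k$, while the integral in (G) is of order $k^{-\nu b}$. So (G) holds when $\nu b<1$. When $\nu b>1$, (10) holds for any $c\in(1/(\nu b),1)$. ■

The equality cases in ii) and iii) are not settled here.
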